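\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1.1in]{geometry}
\usepackage[numbers]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{defn}[thm]{Definition}
\newcommand{\R}{\mathbb{R}}
\title{\textbf{A Note on Lower Bounds for GHHs by Counting Comparisons}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This note gives a short proof of Lu's lower bound for generalized hinging
hyperplanes (GHH): some continuous piecewise linear function on $\R^n$ is not a
linear combination of maxima of $n-1$ affine functions. The proof is a single
pairing of the corners of a box, and uses no induction, integration or
polyhedral geometry. With no extra work it gives the known sharp bound, in which
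$n-1$ is replaced by $n$, even if the representation is only required near one
point. The idea is that one of $n$ affine functions needs only $n-1$ comparisons
to be the largest, and on a suitable box each comparison reads at most one
coordinate.
\end{abstract}

\section{Introduction}
How many arguments must we allow in a maximum if linear combinations of maxima of
affine functions are to give every continuous piecewise linear function? We
recall the two function classes involved and the existing answers.

\subsection{Continuous Piecewise Linear (CPWL) Functions}
The following class is standard in circuit theory \cite{chua} and in the study of
ReLU networks.

\begin{defn}[CPWL function]
A continuous function $f:\R^n\to\R$ is CPWL if $\R^n$ is the union of finitely
many polyhedra, on each of which $f$ is affine.
\end{defn}

For example, any maximum of finitely many affine functions is CPWL.

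\subsection{Generalized Hinging Hyperplanes (GHH)}
Breiman's hinging hyperplanes \cite{breiman} are built from maxima of two affine
functions. Wang and Sun \cite{wangsun} extended the model to longer maxima.

\begin{defn}[$k$-order hinge, $k$-HH]
A $k$-order hinge is a function $\pm\max\{\ell_1,\dots,\ell_{k+1}\}$, where the
$\ell_i:\R^n\to\R$ are affine. A $k$-HH is a finite linear combination of
$k$-order hinges.
\end{defn}

Arguments may be repeated, so every $k$-HH is also a $(k+1)$-HH. Wang and Sun
proved that every CPWL function on $\R^n$ is an $n$-HH, and conjectured that
order $n-1$ is not enough. Lu came within one of this conjecture.

\begin{thm}[Theorem 2.3 in \cite{lu}]\label{thm:lu}
For every $n\ge2$, some CPWL function on $\R^n$ is not an $(n-2)$-HH.
\end{thm}

Lu's proof, the simplest earlier one we know, has three ingredients. Linear
algebra gives each hinge a direction along which it is constant. An induction,
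credited to F.~Petrov, removes the hinges one at a time by taking differences in
these directions. An integration argument shows that an integrable periodic
function vanishes. Together they rule out the pyramid
$\max\{0,1-\|x\|_\infty\}$.

The conjecture itself was proved by Hertrich, Basu, Di~Summa and Skutella
\cite{hertrich} using polyhedral complexes, and independently by Koutschan,
Moser, Ponomarchuk and Schicho \cite{small} by an induction on dimension for
Minkowski sums of polytopes. Both use the function $\max\{0,x_1,\dots,x_n\}$
proposed in \cite{wangsun}. Koutschan, Ponomarchuk and Schicho \cite{minimal}
later determined the least order needed for any given CPWL function, in terms of
iterated jumps of its gradient along flags of affine subspaces.

The last paper is the closest to this note: the sum \eqref{eq:key} below is such
an iterated jump, written out for one flag. In \cite{minimal} the jump is shown
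to vanish by following the invariant directions of the gradient down the flag.
Our contribution is to replace this by a count of comparisons, after which
neither flags nor invariant directions are needed. We also borrow two classical
devices: perturbing by successive powers of a small number (see \cite{sos}), and
cancelling by parity when a Boolean variable is left unread (see
\cite{minsky,rivest}).

\section{Main Result}
We examine a hinge only at the corners of a small box whose sides have very
different lengths.

\begin{defn}[Corners and parity]
For $0<t<1$, let $B_t$ be the set of the $2^n$ corners
\[
x=(\varepsilon_1t,\ \varepsilon_2t^2,\ \dots,\ \varepsilon_nt^n),
\qquad \varepsilon_1,\dots,\varepsilon_n\in\{-1,1\}.
\]
The parity of such a corner is $\chi(x)=\varepsilon_1\cdots\varepsilon_n$.
\end{defn}

\begin{lem}\label{lem:key}
Let $f$ be an $(n-1)$-HH on $\R^n$. For all sufficiently small $t>0$, $f$ is
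differentiable at every corner and
\begin{equation}\label{eq:key}
\sum_{x\in B_t}\chi(x)\,\nabla f(x)=0 .
\end{equation}
\end{lem}

\begin{proof}
By linearity we may assume $f=\max\{\ell_1,\dots,\ell_k\}$, with $k\le n$
distinct affine functions. For $i\ne j$, the value of $\ell_i-\ell_j$ at a corner
is
\[
a_0+a_1\varepsilon_1t+\dots+a_n\varepsilon_nt^n ,
\]
where $a_0,\dots,a_n$ are the coefficients of $\ell_i-\ell_j$. For small $t$ this
has the sign of its first nonzero term. So for small $t$ there are no ties at the
corners, and each comparison $\ell_i>\ell_j$ depends on at most one of
$\varepsilon_1,\dots,\varepsilon_n$.

Fix $i$. Whether $\ell_i$ is the largest is decided by $k-1<n$ comparisons, so
some $\varepsilon_r$ affects none of them. Flipping $\varepsilon_r$ therefore
pairs off the corners at which $\ell_i$ is the largest. Near these corners
$f=\ell_i$, so the two corners of a pair have the same gradient and opposite
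parity, and their terms in \eqref{eq:key} cancel.
\end{proof}

It remains to name a function that violates \eqref{eq:key}.

\begin{thm}\label{thm:main}
For every $n\ge1$, no $(n-1)$-HH agrees with the CPWL function
$g(x)=\max\{0,x_1,\dots,x_n\}$ on a neighborhood of the origin.
\end{thm}

\begin{proof}
At each corner the numbers $0,x_1,\dots,x_n$ are distinct, and $x_n$ is the
largest of them at exactly one corner, namely $(-t,\dots,-t^{n-1},t^n)$. Hence
for every $0<t<1$,
\begin{equation}\label{eq:g}
\sum_{x\in B_t}\chi(x)\,\frac{\partial g}{\partial x_n}(x)=(-1)^{n-1}\ne0 .
\end{equation}
Since $B_t$ shrinks to the origin as $t\to0$, the claim follows from
Lemma~\ref{lem:key}.
\end{proof}

Every $(n-2)$-HH is an $(n-1)$-HH, so Theorem~\ref{thm:main} contains
Theorem~\ref{thm:lu}. Its order cannot be raised, because $g$ is itself an
$n$-order hinge.

The lemma also rules out Lu's pyramid. After the point $(-1,\dots,-1)$ is
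translated to the origin, the pyramid equals $\max\{0,\min_i x_i\}$ near the
origin, and the gradient of this function is nonzero at exactly one corner,
$(t,\dots,t^n)$.

\section{Implications for Approximation by Shallow ANNs}
An artificial neural network (ANN) with one hidden layer of rank-$n$ maxout units
\cite{maxout}, each of which takes a maximum of $n$ affine functions, computes an
$(n-1)$-HH. For $n\ge2$ this includes one-hidden-layer ReLU networks, which
approximate every continuous function uniformly on compact sets \cite{leshno}.
Our proof shows that they cannot also approximate the slopes of $g$ uniformly,
whatever their width.

\begin{cor}
Let $f:\R^n\to\R$ be computed by a network with one hidden layer of rank-$n$
maxout units. On every neighborhood of the origin, the Lipschitz constant of
$g-f$ is at least $2^{-n}$.
\end{cor}

\begin{proof}
For small $t$, subtract the last coordinate of \eqref{eq:key} from \eqref{eq:g}.
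The resulting $2^n$ terms sum to $\pm1$, so
$|\partial(g-f)/\partial x_n|\ge2^{-n}$ at some corner.
\end{proof}

This complements Corollary 3.1 of \cite{lu}, which concerns the $L^1$ error over
all of $\R^n$ for general activations and is not reproved here.

\section{Conclusion}
Lu's lower bound and its sharp form both come down to one count: each affine
piece of an $(n-1)$-order hinge has at most $n-1$ rivals, while singling out a
corner of $B_t$ takes $n$ comparisons. The argument treats each hinge separately,
so it never has to follow how different hinges cancel one another.

The count is specific to one hidden layer, because later layers compare functions
that are no longer affine. Indeed, recent preprints \cite{two,caterpillar}
represent the maximum of any number of inputs with two hidden ReLU layers.

\end{document}
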